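# The Optimal Communication/Computation Tradeoff in Consensus-Based Optimization with Local and Global Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the shortest time in which $n$ processors can minimize an average of nonsmooth convex functions in high dimension, when a local subgradient costs $1/n$ and a message costs $r$. The known optimal bounds involve the Lipschitz constant $L$ of the local functions, which may grow with $n$. We separate it from the Lipschitz constant $L_F$ of the objective and allow $L=\infty$. The optimal time grows at most logarithmically in $L/L_F$ and is attained by a consensus method on a bounded-degree expander. The matching lower bound holds for randomized algorithms on every topology. In particular, if only the objective is assumed Lipschitz, a complete graph needs $\Theta(\min\{\sqrt n/\epsilon,1/\epsilon^2\})$ rounds, and for small $r$ the best worst-case speedup over one processor is $\Theta(1/(r\log(1/r)))$.

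## I. Introduction

What is the shortest time in which $n$ processors can solve a convex problem whose data are divided among them, and which pattern of communication attains it? We answer these questions for the problem
$$\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is the average loss on the data of processor $i$, and a minimizer lies within distance $R$ of the origin.

Tsianos, Lawlor and Rabbat [1] charge $1/n$ time units for a local subgradient and $kr$ units for an exchange with $k$ neighbors. For $L$-Lipschitz $f_i$, on complete graphs and expanders, they show that distributed dual averaging [2] reaches accuracy $\epsilon$ in time
$$O\Big(\frac{L^2R^2}{\epsilon^2}\Big(\frac1n+kr\Big)\Big),\tag{2}$$
up to logarithms. They also treat periodic and increasingly sparse communication. The primal-dual methods of Lan, Lee and Zhou [3] and Scaman et al. [4] need only $O(1/\epsilon)$ rounds. On a bounded-degree expander, the bound of [4] is
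$$O\Big(\frac{L^2R^2}{n\epsilon^2}+r\,\frac{LR}{\epsilon}\Big),\tag{3}$$
not counting a final averaging step. This is optimal in terms of $L$ alone [4], [5], and the theory extends to time-varying networks [6].

However, $L$ depends on how the data are divided. If the $m$ losses are $|x_1|,\dots,|x_m|$, then $F$ has Lipschitz constant $L_F=1/\sqrt m$ while $L=\sqrt n\,L_F$, and neither (2) nor (3) shows any speedup. Less is known in terms of $L_F$. Summing subgradients along a binary tree at every iteration takes time
$$O\Big(\frac{L_F^2R^2}{\epsilon^2}\Big(\frac1n+r\log n\Big)\Big).\tag{4}$$
In dimension $d$, smoothing reduces the number of such sums to $O(d^{1/4}L_FR/\epsilon)$ [4] or $\tilde O(d^{1/3}(L_FR/\epsilon)^{2/3})$ [7]. The lower bound in [4] is only $\Omega(L_FR/\epsilon)$, which leaves open whether that many suffice in every dimension.

Our main result gives the optimal dimension-free time, over all algorithms and topologies, in the model of Section III-A. For $n\ge2$, $r>0$, $L_F\le L\le\infty$ and $\epsilon\le c_0L_FR$,
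$$\boxed{\ \tau^*(\epsilon)=\Theta\left(\frac{L_F^2R^2}{\epsilon^2}\left[\frac1n+r\log\Big(1+\frac{\kappa^2}{nr}+\frac{\kappa\,\epsilon}{L_FR}\Big)\right]+r\log n\right),\quad \kappa=\min\Big\{\frac L{L_F},\sqrt n\Big\}.\ }\tag{5}$$
Here $c_0$ and the implied constants are absolute.

The inequality $\log(1+u)\le u$ recovers (3) together with its averaging cost, and (5) is never of larger order than (4). It can be of smaller order than both. For $r=n^{-1/2}$, $(L/L_F)^2=\sqrt n\log n$ and small $\epsilon$, it gains a factor $\log n/\log\log n$ over each. The gains in round complexity are polynomial. With $L=\infty$ on a complete graph, we replace the dimension-free upper bound $O(1/\epsilon^2)$ and the lower bound $\Omega(1/\epsilon)$ by $\Theta(\min\{\sqrt n/\epsilon,1/\epsilon^2\})$. Thus the lower bound of [4] is not attainable in general.

Section II states the assumptions and the algorithm. Section III fixes the time model and bounds the error for any budget of subgradients and rounds. Section IV proves the matching lower bound. Section V derives the best number of processors and frequency of communication, and Section VI lists what remains open. Three calculations are deferred to the Appendix.

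## II. Distributed Convex Optimization

All norms are Euclidean. The set $\mathcal X\subseteq\mathbb R^d$ is closed, convex and known to every node, and (1) has a solution $x^*$ with $\|x^*\|\le R$. As in [4], each $f_i$ is convex on $\mathbb R^d$, and Lipschitz constants refer to all of $\mathbb R^d$. The objective $F$ is $L_F$-Lipschitz and each $f_i$ is $L$-Lipschitz, where $L=\infty$ means that no local bound is assumed. If node $i$ outputs $\hat x_i\in\mathcal X$, its error is $\mathrm{Err}_i=F(\hat x_i)-F(x^*)$.

### A. Local and Global Lipschitz Constants

Take $g_i\in\partial f_i(x_i)$ at arbitrary, possibly different, points $x_i$. The average of the supporting affine functions lies below $F$. An affine minorant of an $L_F$-Lipschitz function on $\mathbb R^d$ has slope at most $L_F$, so
$$\Big\|\frac1n\sum_i g_i\Big\|\le L_F.\tag{6}$$

Now take two subgradients $g_i,g_i'$ of each $f_i$ and select one of them by an independent fair coin. By (6), the variance of the resulting average, which equals $\frac1{4n^2}\sum_i\|g_i-g_i'\|^2$, is at most $L_F^2$. Let $D_i$ be the diameter of the set of all subgradients of $f_i$. Since also $D_i\le2L$, we have
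$$D^2:=\frac1n\sum_iD_i^2\le4\min\{L^2,nL_F^2\}=4\kappa^2L_F^2.\tag{7}$$

### B. Dual Averaging with Amplified Consensus Steps

The processors form a connected undirected graph with maximum degree $k$ and diameter $\Delta$. Let $P$ be a symmetric doubly stochastic matrix supported on its edges and the diagonal. Let $\lambda$ be the norm of $P$ on vectors with zero sum. Bold letters denote $n$-tuples of vectors, and a bar denotes the mean over nodes.

We first take $\mathcal X=\mathbb R^d$. The algorithm has $J$ phases, each with $h$ local steps and $s$ consensus steps. Its other parameters are $\rho>0$ and an amplification factor $q\ge1$, subject to $\lambda^s\le1/(4q)$.

Node $i$ starts by computing $g_i^0\in\partial f_i(0)$ and setting $w_i(1)=0$ and $y_i(1)=g_i^0-\bar g^0$. In phase $j$ it sets $z_i^0=g_i^0$ and, without communicating, performs for $t=1,\dots,h$
$$x_i^t=w_i(j)-\frac1\rho\big(z_i^{t-1}-y_i(j)\big),\qquad g_i^t\in\partial f_i(x_i^t),\tag{8}$$
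$$z_i^t=z_i^{t-1}+\frac2{t+1}\big(g_i^t-z_i^{t-1}\big).\tag{9}$$
It then forms $x_i(j)=\frac2{h(h+1)}\sum_t t\,x_i^t$ and $e_i(j)=z_i^h-y_i(j)$. The network updates
$$\mathbf w(j+1)=P^s\Big(\mathbf w(j)-\frac q\rho\,\mathbf e(j)\Big),\qquad \mathbf y(j+1)=\mathbf y(j)-\frac\rho3(I-P^s)\,\mathbf x(j).\tag{10}$$
Every node outputs $\hat x=\frac1J\sum_j\bar x(j)$. The two exact means $\bar g^0$ and $\hat x$ are computed along a spanning tree. In total, the method uses $Jh+1$ subgradients per node and at most $2sJ+4\Delta$ rounds of single-vector messages.

Steps (8)–(9) are the subgradient/conditional gradient iteration analyzed by Bach [8], and combining local solves with a multiplier update follows [3], [4]. A separate global step size appears in SCAFFOLD [9]. For smooth problems, Ye et al. [10] use repeated consensus steps to replace local constants by global ones. Here these devices are combined with (6), which bounds the cost of the amplified step by $L_F$ even though the nodes query different points.

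For a suitable $\rho$, Appendix A shows that
$$\mathrm{Err}_i\le\frac{L_FR}{\sqrt J}\sqrt{\frac{q-1}q+\frac{16\kappa^2}q\Big(\frac1J+\frac1h\Big)}.\tag{11}$$
At $q=1$ this is the rate behind (3), and as $q\to\infty$ it becomes the centralized rate $L_FR/\sqrt J$. The required $s$ grows only logarithmically in $q$.

For general $\mathcal X$, add $L_F\operatorname{dist}(x,\mathcal X)$ to every $f_i$ and project the output onto $\mathcal X$. The new objective is minimized at $x^*$, and its value at any point is at least the value of $F$ at the projection. The constants $2L_F$ and $2L$ are valid for the new problem, so (11) holds with an extra factor $2$.

## III. Communication/Computation Tradeoff

### A. Time Model

An algorithm follows a fixed schedule of $T$ computation steps and $H$ communication rounds, interleaved in any order. In a computation step, each node queries the value and one subgradient of its own function at one point. In a round, each node sends one vector to each neighbor. With the prices of [1], the schedule takes time
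$$\tau=\frac Tn+Hkr.\tag{12}$$

Algorithms may use shared randomness and any amount of other computation, and our lower bounds allow messages of unlimited length. We require that queries have norm at most some $Q$, where $Q=o(\sqrt d)$ as $d\to\infty$ with the other parameters fixed. The method above satisfies this with $Q$ independent of $d$. Indeed, its queries are fixed linear combinations of $\bar g^0$ and the differences $g_i^t-g_i^0$, which are bounded by (6) and (7).

We define $\tau^*(\epsilon)$ as the least value of (12) for which some graph, schedule and algorithm guarantee $\mathbb E\,\mathrm{Err}_i\le\epsilon$ at every node, in every dimension, for every instance and subgradient oracle.

### B. Error for a Given Budget

The tradeoff is governed by
$$\Xi=\kappa^2\min\Big\{1,\frac1H+\frac HT\Big\},\qquad \Lambda=\begin{cases}\Xi,&\Xi\le1,\\ 1+\log_{k+1}\Xi,&\Xi>1.\end{cases}\tag{13}$$
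Suppose that $\lambda\le(k+1)^{-\gamma}$ for some $\gamma>0$, and let $C$ denote constants depending only on $\gamma$. Choose
$$q=\max\{1,\Xi\}^2,\qquad s=\Big\lceil\frac{\log_{k+1}(4q)}\gamma\Big\rceil,\qquad J=\min\Big\{T-1,\Big\lfloor\frac H{4s}\Big\rfloor\Big\},\qquad h=\Big\lfloor\frac{T-1}J\Big\rfloor.$$
Then $s\le C\max\{1,\Lambda\}$. Since $\Xi\le n\le(k+1)^\Delta$, we also have $s\le C\Delta$. The choice is therefore feasible when $T\ge2$ and $H$ is at least a sufficiently large multiple of $\Delta$.

We have $1/J\le2/T+8s/H$ and $1/h\le H/T$, and both reciprocals are at most $1$. Hence $\kappa^2(1/J+1/h)\le8s\Xi$. As $s\le C\max\{1,\Xi\}$, the expression under the second root in (11) is at most $C\min\{1,\Xi\}$. We conclude that
$$\mathrm{Err}_i\le C\,L_FR\sqrt{\frac1T+\frac\Lambda H}\qquad\text{for all }T\ge2,\ H\ge C\Delta.\tag{14}$$

**Complete graph.** With uniform weights, $\lambda=0$ and $k+1=n\ge\Xi$, so $\Lambda=\Theta(\min\{1,\Xi\})$. For $H\le T$, the bound has order
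$$L_FR\,\min\Big\{\frac1{\sqrt H},\ \frac\kappa H+\frac\kappa{\sqrt T}\Big\}.$$

**Expander.** For fixed degree and spectral gap, $\Lambda=\Theta(\log(1+\Xi))$. The local constant now enters through a logarithm, which the next section shows to be unavoidable.

## IV. General Case: Arbitrary Algorithms and Topologies

We prove that for every graph of maximum degree $k$, every algorithm with $T,H\ge1$ and every node $i$, some instance has
$$\mathbb E\,\mathrm{Err}_i\ge c\,L_FR\,\min\Big\{1,\sqrt{\frac1T+\frac\Lambda H}\Big\}.\tag{15}$$
Here and below, $c$ denotes positive absolute constants. Thus (14) is optimal.

### A. Epochs and Hidden Vectors

We give nonzero functions to an even number $\nu\ge2$ of *active* nodes. Suppose the computation steps can be cut into $E$ consecutive *epochs*, of at most $h$ steps each, with the following property:

> Every query of an active node is determined by the random seed, the oracle answers from earlier epochs, and that node's own earlier answers.

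Sections IV-B and IV-C show that some instance then has
$$\mathbb E\,\mathrm{Err}_i\ge c\,\frac{L_FR}{\sqrt E}\min\Big\{1,\ \frac{\kappa\nu}n\sqrt{\frac1E+\frac1h}\Big\}.\tag{16}$$

In both constructions $\mathcal X$ is the ball of radius $R$, and we may assume $Q\ge R$. Active node $i$ receives $f_i=\omega\frac n\nu\varphi_i$ for a scale factor $\omega$. Thus $F=\omega\bar\varphi$, where $\bar\varphi$ is the mean over active nodes. Each $\varphi_i$ is the maximum of a finite list of affine pieces, and the oracle returns the slope of the first maximal piece. When choosing $\omega$ we use $L\ge\kappa L_F$ and $\sqrt\nu\ge\kappa\nu/n$.

Following [11], [12], we hide the pieces with a uniformly random linear isometry $U:\mathbb R^M\to\mathbb R^d$. Suppose $\|x\|\le Q$ and $x$ is determined by the seed and the restriction of $U$ to a fixed subspace $V$. For a unit vector $a\perp V$, call $Ua$ *hidden* from $x$. Conditionally on that restriction, $Ua$ is uniform on the unit sphere of $(UV)^\perp$. The spherical cap bound [13] gives
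$$\Pr\big(|\langle Ua,x\rangle|\ge\delta\big)\le2\exp\Big(-\frac{(d-M)\delta^2}{2Q^2}\Big).\tag{17}$$

We analyze a *truncated run*, in which each oracle call uses only a prescribed initial part of the list. For each query, and for the output, we name finitely many hidden vectors. Their number, $M$ and $\delta$ do not depend on $d$. For large $d$, (17) shows that with probability at least $1/2$ all the corresponding inner products are smaller than $\delta$ in absolute value. We call this the *good event*.

We check that on the good event no omitted piece is maximal. By induction over the calls, the true run then coincides with the truncated run. Errors are nonnegative, so a bound on the good event gives half that bound in expectation, and hence for some fixed $U$.

### B. Limited Communication

We start from the alternating chain of [5], [12]. To keep $\bar\varphi$ much flatter than the $\varphi_i$, we let each pair of nodes divide the chain differently, and we allow a node to use only prefixes of its share.

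Let $v_1,\dots,v_{2E}$ be the columns of $U$, and set $v_0=0$, $\alpha=R/\sqrt{2E}$ and $\delta=\alpha/(10E)$. Define the links
$$\ell_1(x)=\alpha-\langle v_1,x\rangle-2\delta,\qquad \ell_t(x)=\langle v_{t-1}-v_t,x\rangle-2\delta\quad(2\le t\le2E).$$
Appendix B provides signs $\xi_{aj}\in\{\pm1\}$, for $a\le\nu/2$ and $j\le E$, such that
$$\frac2\nu\sum_{a=1}^{\nu/2}\max_{p\le E}\Big|\sum_{j\le p}\xi_{aj}\zeta_j\Big|\le4\sqrt{1+\frac{2E}\nu}\;\|\zeta\|\qquad\text{for all }\zeta\in\mathbb R^E.\tag{18}$$
Label the active nodes $i=(a,\pm)$. Put $t_i(j)=2j-1$ if $\pm\xi_{aj}=1$, and $t_i(j)=2j$ otherwise. Each link thus belongs to exactly one member of each pair. Let
$$\varphi_i(x)=\max_{0\le p\le E}\ \sum_{j\le p}\ell_{t_i(j)}(x).$$

**Lipschitz constants.** The slope of any piece has coefficients in $\{0,\pm1\}$ with respect to the $v_t$, so $\varphi_i$ is $\sqrt{2E}$-Lipschitz. With $b_j=\frac12(v_{2j-2}+v_{2j})-v_{2j-1}$, the slope of piece $p$ at node $(a,\pm)$ is
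$$\sum_{j\le p}\Big(\frac{v_{2j-2}-v_{2j}}2\pm\xi_{aj}b_j\Big)=-\frac{v_{2p}}2\pm\sum_{j\le p}\xi_{aj}b_j.$$
Expanding in the $v_t$ gives $\|\sum_j\beta_jb_j\|^2\le2\|\beta\|^2$. So for a unit vector $x$, the numbers $\zeta_j=\langle b_j,x\rangle$ satisfy $\|\zeta\|\le\sqrt2$. By (18), whichever piece is selected at each node, the average slope has norm at most
$$\tfrac12+4\sqrt2\sqrt{1+2E/\nu}\le7\sqrt{1+2E/\nu}.$$
This bounds the Lipschitz constant of $\bar\varphi$.

**Truncation.** In epoch $e$, choose $u\in\{2e-2,2e-1\}$ so that node $i$ does not own link $u+1$. Keep only its pieces made of links $t\le u$. By induction, its queries and answers in this epoch depend on $U$ only through $v_1,\dots,v_u$, so all later $v_t$ are hidden.

Every omitted link has $t\ge u+2$ and therefore involves two hidden vectors. On the good event it is negative at the query. Each omitted piece is then smaller than the last piece kept.

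**Error.** The vector $v_{2E}$ is hidden from the output $\hat x$. Taking $p=E$ at all nodes, on the good event we get
$$\bar\varphi(\hat x)\ge\frac12\sum_{t=1}^{2E}\ell_t(\hat x)=\frac12\big(\alpha-\langle v_{2E},\hat x\rangle-4E\delta\big)\ge\frac\alpha4.$$
At the feasible point $\alpha\sum_tv_t$, all links are negative and $\bar\varphi=0$. Both Lipschitz requirements hold for
$$\omega=\min\Big\{\frac{L\nu}{n\sqrt{2E}},\ \frac{L_F}{7\sqrt{1+2E/\nu}}\Big\}\ge cL_F\min\Big\{1,\frac{\kappa\nu}{n\sqrt E}\Big\}.$$
The expected error is at least $\omega\alpha/8$, which proves (16) when $E\le h$.

### C. Limited Computation

Here each node holds a copy of Nemirovski's function [11]. We position the copies so that they share their descent directions while their slopes are nearly orthogonal.

Let $K=E+1$. Write $\mathbb R^M$ as the orthogonal sum of lines spanned by unit vectors $o_j$ and of $(h-1)$-dimensional spaces $V_{ij}$, for $j\le K$ and active $i$. In $\mathbb Ro_j\oplus V_{ij}$ choose an orthonormal basis $a_{ij1},\dots,a_{ijh}$ whose sum is $\sqrt h\,o_j$. Then $\langle a_{ijt},o_j\rangle=1/\sqrt h$. With $\delta=R/(6(Kh)^{3/2})$, define
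$$\varphi_i(x)=\max_{j\le K,\ t\le h}\Big\{\langle Ua_{ijt},x\rangle-2\delta\big((j-1)h+t\big)\Big\},$$
and list the pieces in lexicographic order of $(j,t)$.

**Lipschitz constants.** Each $\varphi_i$ is $1$-Lipschitz. Select one $a_{ijt}$ per node. The components in the span of the $o_j$ have norm $1/\sqrt h$, and the remaining components are mutually orthogonal. Hence $\bar\varphi$ is $\sqrt{1/h+1/\nu}$-Lipschitz.

**Truncation.** At the $t$th step of epoch $j$, keep the pieces up to $(j,t)$. By induction, the query of node $i$ at this step depends on $U$ only through its restriction to
$$\operatorname{span}\{a_{i'j't'}:j'<j\}+\operatorname{span}\{a_{ijt'}:t'<t\}.$$
The slope of its piece $(j,t)$ and the slopes of all its later pieces are therefore hidden. On the good event, the offsets make piece $(j,t)$ strictly larger than every later piece.

**Error.** The vector $Uo_K$ is hidden from the output. Averaging the pieces with $j=K$ gives, on the good event,
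$$\bar\varphi(\hat x)\ge\frac{\langle Uo_K,\hat x\rangle}{\sqrt h}-2Kh\delta\ge-3Kh\delta=-\frac R{2\sqrt{Kh}}.$$
At the feasible point $-\frac R{\sqrt K}\sum_jUo_j$, we have $\bar\varphi\le-R/\sqrt{Kh}$. We may take
$$\omega=\min\Big\{\frac{L\nu}n,\ \frac{L_F}{\sqrt{1/h+1/\nu}}\Big\}\ge cL_F\min\Big\{\sqrt h,\frac{\kappa\nu}n\Big\}.$$
The expected error is at least $\omega R/(4\sqrt{Kh})$, which proves (16) when $h\le E$.

### D. Limited Degree

To obtain (15), we place the active nodes far apart. Let
$$s=1+\big\lfloor\tfrac13\log_{k+1}\max\{1,\Xi\}\big\rfloor.$$
A ball of radius $s-1$ contains at most $(k+1)^{s-1}\le n^{1/3}$ nodes. A maximal set of nodes at pairwise distance at least $s$ therefore has at least $n(k+1)^{1-s}>1$ members. After discarding one if necessary, we obtain an even number $\nu\ge\frac23n(k+1)^{1-s}$ of active nodes.

Put $J=\lfloor H/s\rfloor+1$ and $h=\lceil T/J\rceil$. Cut the schedule after every $s$th round, and split each of the $J$ parts into epochs of at most $h$ computation steps. This gives at most $E=2J$ epochs. Fewer than $s$ rounds separate any two steps of one epoch, so the property of Section IV-A holds.

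We have $E\le4H$ and $h\le2s\max\{1,T/H\}$. Since also $s\le(k+1)^{s-1}$,
$$\Big(\frac{\kappa\nu}n\Big)^2\Big(\frac1E+\frac1h\Big)\ge\frac{\Xi}{9s(k+1)^{2(s-1)}}\ge\frac19\min\{1,\Xi\}.$$
Moreover $1/E\ge\frac14\min\{1,s/H\}$. If $\Xi\le1$ then $s=1$, and otherwise $s\ge\Lambda/4$. In either case (16) gives an error of at least $cL_FR\min\{1,\sqrt{\Lambda/H}\}$.

Finally, we can make every computation step its own epoch and take $\nu=2\lfloor n/2\rfloor$. Then (16), with $E=T$ and $h=1$, gives $cL_FR/\sqrt T$. The larger of the two bounds proves (15).

## V. Number of Processors and Frequency of Communication

Minimizing (12) subject to (14) and (15) yields the main result (5); the calculation is in Appendix C. Write
$$N=\frac{L_F^2R^2}{\epsilon^2},\qquad Z=\frac{\kappa^2}{nr}+\frac\kappa{\sqrt N}.$$
A single processor needs time $\Theta(N)$.

**Complete graph.** Let $L=\infty$. Equations (14) and (15) show that, with no limit on local computation, the optimal number of rounds is
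$$\Theta\big(\min\{\sqrt{nN},\,N\}\big).$$
The hard instance needs only polynomial dimension. For $\nu=n=2E$ and $Q=R$, (17) permits $d=O(E^3\log(nT))$ in Section IV-B, and $E-1$ rounds leave an error of order $L_FR/\sqrt E$. So, for polynomially many queries in $\mathcal X$, no bound of $O(d^\beta L_FR/\epsilon)$ rounds with $\beta<1/6$ holds uniformly in $n$.

As for time, (15) forces $T\ge cnN$ if $\Xi\le1$, and $T,H\ge cN$ otherwise. Hence
$$\tau\ge cN\min\Big\{1,\ \frac1n+(n-1)r\Big\}.$$
Exchanging subgradients at every step attains the second expression. The choice $n\approx1/\sqrt r$, derived in [1] for one algorithm, is therefore of optimal order on complete graphs among all algorithms when only $L_F$ is controlled.

**Expander.** Bounded-degree expanders attain (5), so no topology is better by more than a constant factor. If $Z\le1$, it is optimal to use $O(\kappa^2N)$ local steps and $O(\kappa\sqrt N+\log n)$ rounds. If $Z>1$, it is optimal to use $H=O(N\log(1+Z)+\log n)$ rounds and $O(N+nrH)$ local steps.

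For $L=\infty$ and $r\le1/2$, expression (5) is minimized, up to constants, at
$$n_{opt}=\Theta\Big(\frac1{r\log(1/r)}\Big),$$
and the speedup is of the same order. This limit does not depend on $\epsilon$. By contrast, for bounded $\kappa$ the attainable speedup grows without limit as $\epsilon\to0$.

## VI. Conclusions and Future Work

We have determined the optimal dimension-free time in the model of [1] for every pair of local and global Lipschitz constants, including the case with no local bound. When $L=L_F$ the answer agrees with the known rate (3), so the new content concerns $L\gg L_F$.

The analysis is Euclidean, treats each local function as one oracle, and limits queries to norm $o(\sqrt d)$. Other norms, access to individual losses, and the exact dependence on a finite dimension remain to be studied. We have not tested the algorithm on a cluster.

## Appendix

### A. Proof of equation (11)

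**One node in one phase.** Drop the indices $i$ and $j$. Set $A_t=t(t+1)/2$ and
$$\chi(x)=\frac\rho2\|x-w\|^2-\langle y,x\rangle,\qquad \mu(z)=\min_x\{\langle z,x\rangle+\chi(x)\}=\langle z-y,w\rangle-\frac{\|z-y\|^2}{2\rho}.$$
For $z=z^{t-1}$ the minimum is attained at $x^t=\nabla\mu(z^{t-1})$. Also $\|g^t-z^{t-1}\|\le D_i$, because $z^{t-1}$ is a convex combination of subgradients. Expanding the quadratic $\mu$ along (9) gives
$$\begin{aligned}A_t\mu(z^t)&=A_t\mu(z^{t-1})+t\langle g^t-z^{t-1},x^t\rangle-\frac{t^2}{2\rho A_t}\|g^t-z^{t-1}\|^2\\&\ge A_{t-1}\mu(z^{t-1})+t\big(\langle g^t,x^t\rangle+\chi(x^t)\big)-\frac{D_i^2}\rho.\end{aligned}$$
Sum over $t$ and divide by $A_h$. Now use $\langle g^t,x^t-x^*\rangle\ge f_i(x^t)-f_i(x^*)$, the convexity of $f_i+\chi$, and $A_h^{-1}\sum_t t\,g^t=z^h=e+y$. For the weighted average $x=x_i(j)$, this yields
$$f_i(x)-f_i(x^*)\le\langle y,x-x^*\rangle+\langle e,w-x^*\rangle-\frac\rho2\|x-w\|^2-\frac{\|e\|^2}{2\rho}+\frac{2D_i^2}{\rho h}.\tag{19}$$

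**The network in one phase.** Give tuples the inner product $\langle\mathbf a,\mathbf b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle$, and write $\mathbf a^\perp=(a_i-\bar a)_i$. A superscript $+$ denotes the next phase.

By (10), $\bar y=0$ throughout. Hence $\bar e=\bar z^h$ is a convex combination of the means $\bar g^t$, and (6) gives $\|\bar e\|\le L_F$.

On tuples of mean zero, $I-P^s$ has spectrum in $[\frac34,\frac54]$. Let $B$ be its inverse there, and put $\|\mathbf a\|_B^2=\langle\mathbf a,B\mathbf a\rangle$. For any $\mathbf v$ of mean zero, (10) gives
$$\langle\mathbf y-\mathbf v,\mathbf x\rangle=\frac3{2\rho}\big(\|\mathbf y-\mathbf v\|_B^2-\|\mathbf y^+-\mathbf v\|_B^2\big)+\frac\rho6\langle\mathbf x,(I-P^s)\mathbf x\rangle.\tag{20}$$
The last term is at most $\frac\rho4\|\mathbf x^\perp\|^2\le\frac\rho2\|\mathbf x-\mathbf w\|^2+\frac\rho2\|\mathbf w^\perp\|^2$.

Since $\bar w^+=\bar w-\frac q\rho\bar e$, we also have
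$$\begin{aligned}\frac1n\sum_i\langle e_i,w_i-x^*\rangle&=\langle\bar e,\bar w-x^*\rangle+\langle\mathbf e^\perp,\mathbf w^\perp\rangle\\&\le\frac\rho{2q}\big(\|\bar w-x^*\|^2-\|\bar w^+-x^*\|^2\big)+\frac q{2\rho}\|\bar e\|^2+\frac{\|\mathbf e^\perp\|^2}{4\rho}+\rho\|\mathbf w^\perp\|^2.\end{aligned}\tag{21}$$

**Summing over phases.** Let $S_w^2=\sum_{j\le J}\|\mathbf w^\perp(j)\|^2$ and $S_e^2=\sum_{j\le J}\|\mathbf e^\perp(j)\|^2$. Average (19) over the nodes, insert (20) and (21), and sum over $j$:
$$\begin{aligned}\sum_{j=1}^J\Big[\frac1n\sum_if_i(x_i(j))-F(x^*)-\langle\mathbf v,\mathbf x(j)\rangle\Big]\le{}&\frac{\rho R^2}{2q}+\frac2\rho\|\mathbf y(1)-\mathbf v\|^2+\frac{J(q-1)L_F^2}{2\rho}\\&+\frac{2JD^2}{\rho h}+\frac{3\rho}2S_w^2-\frac{S_e^2}{4\rho}.\end{aligned}$$
The condition $\lambda^s\le1/(4q)$ gives
$$\|\mathbf w^\perp(j+1)\|\le\frac14\|\mathbf w^\perp(j)\|+\frac1{4\rho}\|\mathbf e^\perp(j)\|.$$
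As $\mathbf w(1)=0$, Minkowski's inequality yields $S_w\le S_e/(3\rho)$. The terms in $S_w$ and $S_e$ therefore have nonpositive sum.

Choose $g_i'\in\partial f_i(\hat x)$ and $\mathbf v=(\mathbf g')^\perp$. Then $\|\mathbf y(1)-\mathbf v\|\le\|\mathbf g^0-\mathbf g'\|\le D$. By convexity,
$$\frac1n\sum_if_i(x_i(j))-\langle\mathbf v,\mathbf x(j)\rangle\ge F(\hat x)+\langle\bar g',\bar x(j)-\hat x\rangle,$$
and the last term sums to zero over $j$. With (7), we arrive at
$$F(\hat x)-F(x^*)\le\frac{\rho R^2}{2qJ}+\frac{L_F^2\Gamma}{2\rho},\qquad\Gamma=q-1+16\kappa^2\Big(\frac1J+\frac1h\Big).$$
Taking $\rho=(L_F/R)\sqrt{qJ\Gamma}$ gives (11). ∎

### B. Proof of equation (18)

Let $b=\nu/2$ and draw the signs independently and uniformly. The function
$$\Phi(\zeta)=\sum_{a\le b}\max_{p\le E}\Big|\sum_{j\le p}\xi_{aj}\zeta_j\Big|$$
is a norm on $\mathbb R^E$.

Fix a unit vector $\zeta$, and let $S_p$ be the partial sums in one row. Lévy's inequality [14] states that $\Pr(\max_p|S_p|>t)\le2\Pr(|S_E|>t)$. Hence, for $\theta>0$,
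$$\mathbb Ee^{\theta\max_p|S_p|}\le2\,\mathbb Ee^{\theta|S_E|}\le4e^{\theta^2/2}.$$
The rows are independent, so Markov's inequality with $\theta=t/b$ gives $\Pr(\Phi(\zeta)\ge t)\le4^be^{-t^2/(2b)}$.

The unit sphere has a $\frac12$-net of at most $5^E$ points. For $t=2\sqrt{b(b+E)}$, the union bound over the net is $5^E4^be^{-2(b+E)}<1$. So some choice of signs has $\Phi\le t$ on the net. For these signs, the maximum $\Phi_{\max}$ over the sphere satisfies $\Phi_{\max}\le t+\frac12\Phi_{\max}$. Thus $\Phi_{\max}\le4\sqrt{b(b+E)}$, and dividing by $b$ gives (18). ∎

### C. Proof of equation (5)

In the notation of Section V, we must show that
$$\tau^*=\Theta\big(N/n+Nr\log(1+Z)+r\log n\big).$$
We may assume $N\ge1$.

**Upper bound.** For every $n$ there is a graph with $k=O(1)$, $\lambda$ bounded away from $1$ and $\Delta=O(\log n)$; see, for example, [15]. We apply (14) to it, with $A$ a large absolute constant.

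If $Z\le1$, take $T=\lceil A\kappa^2N\rceil$ and $H=\lceil A(\kappa\sqrt N+\log n)\rceil$. Since $\Lambda\le2\Xi$,
$$\frac1T+\frac\Lambda H\le\frac1T+2\kappa^2\Big(\frac1{H^2}+\frac1T\Big)\le\frac5{AN}.$$
The time is $O(NrZ+r\log n)$, and $Z\le2\log(1+Z)$.

If $Z>1$, take $H=\lceil A(N\log(1+Z)+\log n)\rceil$ and $T=\lceil AN+nrH\rceil$. Then $\Xi\le\kappa^2/N+\kappa^2/(nr)\le(1+Z)^2$, so $\Lambda\le5\log(1+Z)$. Hence $1/T+\Lambda/H\le6/(AN)$, and the time is $O(N/n+rH)$.

In both cases the error is at most $\epsilon$ for large $A$.

**Lower bound.** Consider an algorithm with accuracy $\epsilon\le c_0L_FR$, where $c_0$ is sufficiently small. By (15), a single round or a single computation step leaves an error of at least $cL_FR$, so we may assume $T,H\ge1$. Then (15) gives $T\ge c_1N$ and $H\ge c_1N\Lambda$ for an absolute constant $c_1\le1$. In particular $\tau\ge c_1N/n$.

Put $\sigma=\tau/(Nr)$. Since $k\Lambda\ge\log(1+\Xi)$,
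$$\sigma\ge\frac T{Nnr}\ge\frac{c_1}{nr},\qquad \sigma\ge\frac{kH}N\ge c_1\log(1+\Xi),\qquad \sigma\ge\frac HN\ge c_1\min\{1,\Xi\}.\tag{22}$$

If $\Xi=\kappa^2$, then $1+Z\le(1+\Xi)(1+\frac1{nr})$, and (22) gives $\log(1+Z)\le2\sigma/c_1$.

Otherwise $\Xi=\kappa^2/H+\kappa^2H/T$, and (22) gives
$$\frac{\kappa^2}{nr}\le\frac{\sigma N\Xi}H\le\frac\sigma{c_1}\max\{1,\Xi\},\qquad \frac\kappa{\sqrt N}\le\sqrt{\sigma\Xi}\le\frac\sigma{c_1}\max\{1,\Xi\}.$$
Hence $1+Z\le(1+2\sigma/c_1)(1+\Xi)$, and $\log(1+Z)\le3\sigma/c_1$. In both cases $\tau\ge\frac{c_1}3Nr\log(1+Z)$.

It remains to obtain the term $r\log n$. Suppose $(k+1)^H\le n/2$. Give the zero function to all nodes within distance $H$ of node $i$. Give the others $\pm L_F\langle o,x\rangle$, for a fixed unit vector $o$ and one common random sign, and let $\mathcal X$ be the ball of radius $R$. The output of node $i$ is independent of the sign, so its expected error is at least $L_FR/2>\epsilon$.

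Therefore $kH\ge H\log(k+1)>\log(n/2)$. Together with $kH\ge1$, this gives $\tau\ge\frac12r\log n$. The three lower bounds on $\tau$ prove (5). ∎
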